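# A short proof of the risk bound for wavelet thresholding under Φ-dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gannaz & Wintenberger (2005) state near minimax $\mathbb L^p$ rates for the hard thresholding wavelet estimator of a compactly supported density in $\mathcal B^s_{\pi,r}$, when the observations obey a deviation inequality governed by a function $\Phi$. We give a short elementary proof for their whole range of indexes, including the factor $(\log n)^{(1-\pi/r)_+}$ of the critical case. We use compactly supported Lipschitz wavelets and a large enough threshold constant. We assume that $\Phi$ is doubling, a condition that the original proof uses without stating it. The error is bounded pointwise by negligible terms plus one deterministic sum, and a single inequality on geometric series evaluates this sum in all three regimes. We also show that the original dependence condition is empty unless its test functions are normalized, and that the doubling condition cannot then simply be dropped.

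**Keywords.** Besov spaces, Density estimation, Hard thresholding, Wavelets, Weak dependence.

## 1 Introduction

Wavelet thresholding estimates a density $f$ at almost the minimax rate without knowing its smoothness. For $f$ in a Besov space $\mathcal B^s_{\pi,r}$, an $\mathbb L^p$ loss and a wavelet of order $N$, we consider the range

$$1/\pi<s\le N/2,\qquad 1\le\pi\le p<\infty,\qquad 1\le r\le\infty. \tag{1}$$

The rates are expressed through $\epsilon=s\pi-(p-\pi)/2$, $s'=s-1/\pi+1/p$ and

$$\alpha=\begin{cases} s/(1+2s)&\text{if }\epsilon\ge0,\\ s'/(1+2s-2/\pi)&\text{if }\epsilon\le0.\end{cases}$$

The reference result concerns independent data. We quote it for comparison only, in the form recalled by Gannaz & Wintenberger (2005).

**Theorem 1 (Donoho, Johnstone, Kerkyacharian & Picard (1996)).** *Under (1), for independent observations with a compactly supported density $f\in\mathcal B^s_{\pi,r}$, hard thresholding at levels $K\sqrt{j/n}$, with $K$ large, gives $\mathbb E\|\hat f_n-f\|_p^p=\mathcal O((\log n/n)^{p\alpha})$ if $\epsilon\ne0$. If $\epsilon=0$, the bound is multiplied by $(\log n)^{(p/2-\pi/r)_+}$.*

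Theorem 2 of Gannaz & Wintenberger (2005) extends this to $\Phi$-dependent series. There $\log n/n$ becomes $\Phi^2(\log n)/n$, and the critical exponent is the smaller number $(1-\pi/r)_+$. This is the result that we prove again.

Two methods are in common use for such bounds. The first, used in both papers above, sorts the coefficients into four classes according to the sizes of their true and empirical values, and estimates each class. The second, due to Kerkyacharian & Picard (2000) and Cohen et al. (2001), needs only a moment bound and a deviation bound on the empirical coefficients. It relies on the unconditionality of wavelets in $\mathbb L^p$ for $1<p<\infty$, on Temlyakov's property and on embeddings into weak Besov spaces.

The delicate point is how to add the resolution levels. Section 4.4 of Gannaz & Wintenberger (2005) bounds $\|\sum_{j,k}c_{j,k}\psi_{j,k}\|_p^p$ by a multiple of $\sum_j2^{j(p/2-1)}\sum_k|c_{j,k}|^p$. This fails for $p>2$: if $c_{j,k}=2^{-j/2}$ on $J$ levels, the first quantity is at least $J^{p/2}$ by Parseval's identity, and the second is $J$. Since $\epsilon=0$ forces $p>3$, the critical exponent in particular needs another argument. The revised paper, Gannaz & Wintenberger (2010), works under a different dependence condition with $s<N/2$, and states the larger exponent $(p/2-(1\wedge\pi)/r)_+$.

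Our proof bounds the error pointwise before taking any norm. Apart from negligible terms, what remains is

$$\sum_j\min\big(g_j(x),\,\tau2^{j/2}\big),$$

where $g_j$ is the size of the $j$-th level of $f$ and $\tau$ is the order of the thresholds. One inequality, for the sum of the minimum of two geometric sequences, finishes the proof. It is applied after integrating in $x$ when $\epsilon\ne0$, and before integrating when $\epsilon=0$. There are no classes of coefficients to estimate, no Littlewood–Paley theory and no weak Besov spaces. The only outside tools are the inequalities of Hölder and Minkowski.

The ingredients have precedents. The reduction of thresholding to a deterministic problem is in Donoho et al. (1995), and a scalar inequality like Lemma 2 is used by Delyon & Juditsky (1996). The two estimates of Lemma 1 are of the type isolated by Kerkyacharian & Picard (2000). Lepski, Mammen & Spokoiny (1997) balance bias and noise at each point and then integrate, for kernel estimators. The pointwise use of geometric series is the device of Hedberg (1972), in the discrete form known as Oru's lemma (see Brezis & Mironescu (2001)). The exponent $(1-\pi/r)_+$ is familiar from Gaussian sequence models, as in Johnstone & Paul (2013). Our contribution is to combine these ideas into a short and complete argument.

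Section 2 gives the setting and the theorem. Section 3 treats independent data and examines the hypotheses. Section 4 contains the whole proof and does not depend on Section 3.

## 2 Main results

Throughout, $(X_i)_{i\in\mathbb Z}$ is stationary, with a density $f$ supported by $[0,1]$. We write $u\preceq v$ when $u\le Cv$ for a constant $C$ independent of $n$, $j$, $k$ and $x$.

### 2.1 Φ-dependence

Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded, with $\Phi(0)=0$. Its generalized inverse satisfies $\Phi^{-1}(u)\ge x$ whenever $u>\Phi(x)$.

**Definition 1.** The sequence is *$\Phi$-dependent* if there is a constant $C_0$ such that, for all $n\ge1$ and $u\ge1$,

$$\mathbb P\Big(\Big|\sum_{i=1}^n\Psi(X_i)\Big|\ge u\sqrt n\Big)\le C_0\exp(-\Phi^{-1}(u)) \tag{2}$$

for every compactly supported Lipschitz function $\Psi$ with $\mathbb E\Psi(X_0)=0$, $\|\Psi\|_\infty\le\sqrt n$ and

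$$\|\Psi\|_\infty\,\mathbb E|\Psi(X_0)|\le1. \tag{3}$$

This asks less than the definition of Gannaz & Wintenberger (2005). They take $C_0=1$, and they do not restrict $\Psi$ by (3), although they use (3) when checking their examples. They also impose two side conditions that we do not need: $\operatorname{Var}(X_1+\dots+X_n)\preceq n$ and $\int_0^\infty e^{-\Phi^{-1}(u)}du<\infty$.

We call $\Phi$ *doubling* if, for some constant $D$,

$$\Phi(2x)\le D\,\Phi(x)\quad\text{for all large }x. \tag{4}$$

Such a function grows at most polynomially. All the examples of Gannaz & Wintenberger (2005) have the form $\Phi(x)=Cx^\gamma$ and are doubling.

### 2.2 Construction of the estimator

Let $\phi$ and $\psi$ be compactly supported Lipschitz orthonormal father and mother wavelets of order $N$, with $\sum_k\phi(\cdot-k)=1$. Daubechies wavelets of high enough order are an example (Daubechies (1992)). Denote by $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge0$ and $0\le k<2^j$, the periodized basis functions on $[0,1]$. Since $\psi$ is bounded and compactly supported,

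$$\sum_k|\psi_{j,k}(x)|\preceq2^{j/2},\qquad\|\psi_{j,k}\|_1\preceq2^{-j/2}, \tag{5}$$

and likewise for $\phi_{j,k}$. Section 4 needs only (5) and the Lipschitz continuity of these basis functions.

Put $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. Membership of $f$ in $\mathcal B^s_{\pi,r}$ means that the sequence

$$b_j=2^{j(s+1/2-1/\pi)}\Big(\sum_k|\beta_{j,k}|^\pi\Big)^{1/\pi},\qquad j\ge0,$$

lies in $\ell^r$. Its norm is denoted by $\|f\|_{s,\pi,r}$.

Let $\hat\alpha_{j,k}=n^{-1}\sum_{i=1}^n\phi_{j,k}(X_i)$, $\hat\beta_{j,k}=n^{-1}\sum_{i=1}^n\psi_{j,k}(X_i)$ and $\gamma_\lambda(y)=y\mathbb 1_{\{|y|>\lambda\}}$. The estimator is

$$\hat f_n=\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\gamma_{\lambda_j}(\hat\beta_{j,k})\psi_{j,k},$$

where, with $j_0$ and $j_1$ rounded to integers,

$$2^{j_0}=n^{1/(1+N)},\qquad2^{j_1}=\frac n{\Phi^2(\log n)},\qquad\lambda_j=K\frac{\Phi(j)}{\sqrt n}.$$

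### 2.3 Main result

**Theorem 2.** *Let $(X_i)$ be $\Phi$-dependent with $\Phi$ doubling. Suppose that (1) holds and that $\|f\|_{s,\pi,r}\le R$. There is a constant $K_0$ such that, for every fixed $K\ge K_0$,*

$$\mathbb E\|\hat f_n-f\|_p^p=\mathcal O\begin{cases}\left(\dfrac{\Phi^2(\log n)}n\right)^{p\alpha}&\text{if }\epsilon\ne0,\\[3mm] \left(\dfrac{\Phi^2(\log n)}n\right)^{p\alpha}(\log n)^{(1-\pi/r)_+}&\text{if }\epsilon=0.\end{cases}$$

*Both $K_0$ and the implied constant depend on $f$ only through $R$.*

The estimator, the rates and the range of indexes are those of Gannaz & Wintenberger (2005). In particular, the endpoints $s=N/2$, $p=1$ and $r=\infty$ are included.

Condition (4) is absent from their statement, but their proof relies on it. After their inequality (16), they need $\Phi^{-1}(K'\Phi(j))\ge Mj$ for all large $j$, where $M$ can be made arbitrarily large by the choice of $K'$. Taking $M=5$ gives $\Phi(4j)\le K'\Phi(j)$, and hence (4).

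No case of their statement is lost by making (4) explicit. If their definition is read literally, without (3), no sequence with a density satisfies it (Proposition 2), so the statement holds vacuously for every $\Phi$. If it is read with (3), the statement is false for general $\Phi$ (Proposition 3), and Theorem 2 proves it under the condition that they use.

## 3 Applications and counterexamples

### 3.1 Independence

**Proposition 1.** *An i.i.d. sequence is $\Phi$-dependent with $\Phi(x)=3x$. Moreover, for such a sequence, with $f$ and the indexes as in Theorem 2, the conclusion of that theorem also holds when $\Phi(x)=\sqrt x$ is used in the estimator and in the rate.*

*Proof.* For independent centered variables with $|Y_i|\le M$ and $\mathbb EY_i^2\le v$, Bernstein's inequality reads

$$\mathbb P\Big(\Big|\sum_{i=1}^nY_i\Big|\ge u\sqrt n\Big)\le2\exp\Big(-\frac{u^2}{2v+2Mu/(3\sqrt n)}\Big).$$

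For $Y_i=\Psi(X_i)$ we may take $v=1$ and $M=\sqrt n$. The bound is then at most $2e^{-u/3}$ for $u\ge1$, which is the first claim.

Section 4 uses Definition 1 only to obtain Lemma 1, so for the second claim it suffices to check that lemma. For a centered basis function of level $j\le j_1$, we have $v\preceq1$ and $M\preceq2^{j/2}\preceq\sqrt n$. The tail is thus uniformly exponential, which gives the moment bound. Now take $u=K\sqrt j/2$. Since $j2^j\preceq n$, the tail is at most $2\exp(-cK^2j/(1+K))$ for some $c>0$ independent of $K$. This is at most $2e^{-2pj}$ for $K$ large. □

We thus recover Theorem 1, with the critical exponent $(1-\pi/r)_+$.

### 3.2 The role of the normalization

**Proposition 2.** *Suppose that $\int_0^\infty e^{-\Phi^{-1}(u)}du<\infty$. If (3) is deleted from Definition 1, no stationary sequence with a density on $[0,1]$ satisfies the definition.*

*Proof.* Suppose that one does. Let $g:[0,1]\to[-1,1]$ be Lipschitz. Extend $\Psi=\frac{\sqrt n}2(g-\int gf)$ to a compactly supported Lipschitz function with the same supremum norm. Integrating (2) in $u$ gives

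$$\mathbb E\Big|\sum_{i=1}^ng(X_i)\Big|\le B+n\Big|\int gf\Big|,$$

with $B$ independent of $n$ and $g$. By approximation in $\mathbb L^1(f\,dx)$, this extends to all Borel $g$ with $|g|\le1$.

Cut $[0,1]$ into $m$ equal intervals $I_l$, and let $n_l$ be the number of observations in $I_l$. Take $g=\sum_l\sigma_l\mathbb 1_{I_l}$, and average over independent uniform signs $\sigma_l$. Khintchine's inequality gives $\mathbb E_\sigma|\sum_l\sigma_ln_l|\ge(\sum_ln_l^2/3)^{1/2}\ge\sqrt{n/3}$. Therefore

$$\sqrt{n/3}\le B+n\Big(\sum_l\mathbb P(X_0\in I_l)^2\Big)^{1/2}.$$

The last sum tends to $0$ as $m\to\infty$, because $X_0$ has a density. So $\sqrt{n/3}\le B$ for all $n$, a contradiction. □

### 3.3 The role of the doubling condition

**Proposition 3.** *Let $f$ be a bounded density on $[0,1]$. There is a stationary sequence with density $f$ that satisfies Definition 1 with $C_0=1$ and $\Phi(x)=Be^{x/4}\mathbb 1_{\{x>0\}}$ for some $B$, as well as both side conditions, and for which $\mathbb E\|\hat f_n-f\|_p^p\to\infty$ for every $K$ and every $p>4N+5$.*

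Here $\Phi^2(\log n)/n=B^2n^{-1/2}$, so the bound of Theorem 2 would tend to $0$.

*Proof.* Draw $L\ge1$ with $\mathbb P(L=m)$ proportional to $m^{-5}$. Cut $\mathbb Z$ into consecutive blocks of length $L$, with a uniform random shift. Let $X_i$ be constant on each block, with values that are independent and have density $f$. This sequence is stationary, and $\operatorname{Var}(X_1+\dots+X_n)\le n\,\mathbb EL$.

Let $n_l\le L$ be the number of indexes among $1,\dots,n$ in block $l$. A function $\Psi$ as in Definition 1 has $\mathbb E\Psi^2(X_0)\le1$ and $\mathbb E\Psi^4(X_0)\le n$. Conditioning on the blocks, we get

$$\mathbb E\Big(\sum_{i=1}^n\Psi(X_i)\Big)^4\le\mathbb E\Big[3\Big(\sum_ln_l^2\Big)^2+n\sum_ln_l^4\Big]\le4n^2\,\mathbb EL^3.$$

Set $B^4=4\mathbb EL^3<\infty$. Then $e^{-\Phi^{-1}(u)}=\min(1,B^4u^{-4})$ is integrable, and Markov's inequality gives (2).

With probability at least $\mathbb P(L\ge2n)/2\succeq n^{-4}$, all $n$ observations coincide. The numbers $\hat\alpha_{j_0,k}=\phi_{j_0,k}(X_1)$ then sum to $2^{j_0/2}$, and boundedly many of them are nonzero. For some $k$, Hölder's inequality therefore gives

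$$2^{j_0/2}\preceq|\hat\alpha_{j_0,k}|=\Big|\int\hat f_n\phi_{j_0,k}\Big|\preceq2^{j_0(1/p-1/2)}\|\hat f_n\|_p.$$

Hence $\mathbb E\|\hat f_n\|_p^p\succeq n^{-4+(p-1)/(1+N)}\to\infty$. □

## 4 Proof of Theorem 2

Set $\tau=\Phi(\log n)/\sqrt n$, so that the main factor of the announced rate is $\tau^{2\alpha p}$. We take $n$ large. Since $\Phi$ is unbounded and doubling, we then have

$$n^{-1/2}\le\tau\le1,\qquad2^{j_1}\le n,\qquad\lambda_j\preceq\tau\quad(j\le j_1).$$

The identity $s'(1+2s)-s(1+2s-2/\pi)=2\epsilon/(p\pi)$ shows that $\alpha$ is the smaller of the two fractions in its definition. By (1), it follows that

$$\alpha\le s',\qquad\alpha\le N/(2+2N). \tag{6}$$

### 4.1 Technical tools

By Hölder's inequality, $(\sum_k|c_k\psi_{j,k}|)^q\le(\sum_k|\psi_{j,k}|)^{q-1}\sum_k|c_k|^q|\psi_{j,k}|$. Integrating and using (5), we obtain

$$\Big\|\sum_k|c_k\psi_{j,k}|\Big\|_q\preceq2^{j(1/2-1/q)}\|c\|_{\ell^q},\qquad1\le q\le\infty, \tag{7}$$

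the case $q=\infty$ being immediate. The same holds for $\phi_{j,k}$.

Put $g_j=\sum_k|\beta_{j,k}\psi_{j,k}|$. Since $\|\cdot\|_{\ell^q}\le\|\cdot\|_{\ell^\pi}$ for $q\ge\pi$, inequality (7) with $q=\pi,p,\infty$ gives

$$\|g_j\|_\pi\preceq b_j2^{-js},\qquad\|g_j\|_p\preceq2^{-js'},\qquad\|g_j\|_\infty\preceq2^{-j(s-1/\pi)}. \tag{8}$$

In particular, the wavelet series of $f$ converges uniformly and $\|f\|_\infty\preceq1$.

The dependence enters only through the next lemma. Write $\zeta_k=\hat\alpha_{j_0,k}-\alpha_{j_0,k}$ and $\xi_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$.

**Lemma 1.** *For $K$ large enough and $j_0\le j\le j_1$,*

$$\mathbb E|\zeta_k|^{2p}\preceq n^{-p},\qquad\mathbb E|\xi_{j,k}|^{2p}\preceq n^{-p},\qquad\mathbb P(|\xi_{j,k}|>\lambda_j/2)\preceq e^{-2pj}.$$

*Proof.* Extend $w=\psi_{j,k}-\beta_{j,k}$ from $[0,1]$ to a compactly supported Lipschitz function with the same supremum norm. Then $\mathbb Ew(X_0)=0$. By (5) and the boundedness of $f$, we have $\|w\|_\infty\preceq2^{j/2}\le\sqrt n$ and $\mathbb E|w(X_0)|\preceq2^{-j/2}$. So (2) applies to $\Psi=w/A$ for a constant $A$ independent of $K$. With $u=2\Phi(x)$, it yields

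$$\mathbb P\big(\sqrt n\,|\xi_{j,k}|\ge2A\Phi(x)\big)\le C_0e^{-x}\quad\text{whenever }\Phi(x)\ge1.$$

Consequently $\mathbb E|\sqrt n\,\xi_{j,k}|^{2p}\preceq1+\sum_{m\ge0}\Phi(m+1)^{2p}e^{-m}$, which is finite because $\Phi$ grows at most polynomially. The same argument applies to $\zeta_k$. For the last claim, take $x=2pj$: by (4), $2A\Phi(2pj)\le K\Phi(j)/2$ for all large $j$ once $K$ is large enough. □

**Lemma 2.** *For all real $\beta,\xi$ and all $\lambda>0$,*

$$|\gamma_\lambda(\beta+\xi)-\beta|\le2\min(|\beta|,\lambda)+3|\xi|\mathbb 1_{\{|\xi|>\lambda/2\}}.$$

*Proof.* The left side is always at most $\lambda+|\xi|$. This settles the case $|\xi|>\lambda/2$, and gives the bound $2\lambda$ when $|\xi|\le\lambda/2$. In that case the left side is also at most $|\beta|$. Indeed, it equals $|\beta|$ if $|\beta+\xi|\le\lambda$, and otherwise it equals $|\xi|\le\lambda/2<|\beta|$. □

By (5), $\sum_k\min(|\beta_{j,k}|,\lambda_j)|\psi_{j,k}|\preceq\min(g_j,\tau2^{j/2})$ for $j\le j_1$. Applying Lemma 2 to each coefficient, we therefore get the pointwise bound

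$$|\hat f_n-f|\preceq T_1+T_2+T_3\quad\text{almost everywhere}, \tag{9}$$

where

$$T_1=\sum_{j>j_1}g_j,\qquad T_2=\sum_k|\zeta_k\phi_{j_0,k}|+\sum_{j=j_0}^{j_1}\sum_k|\xi_{j,k}\psi_{j,k}|\mathbb 1_{\{|\xi_{j,k}|>\lambda_j/2\}},\qquad T_3=\sum_{j=j_0}^{j_1}\min(g_j,\tau2^{j/2}).$$

Only $T_2$ is random.

### 4.2 Approximation error $T_1$

By (8) and (6), $\|T_1\|_p\preceq2^{-j_1s'}\preceq\tau^{2s'}\le\tau^{2\alpha}$.

### 4.3 Stochastic term $T_2$

Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathbb E|\zeta_k|^p\preceq n^{-p/2},\qquad\mathbb E\big[|\xi_{j,k}|^p\mathbb 1_{\{|\xi_{j,k}|>\lambda_j/2\}}\big]\preceq n^{-p/2}e^{-pj}.$$

Apply (7) to each level, and add the levels by Minkowski's inequality. With (6), this gives

$$\big(\mathbb E\|T_2\|_p^p\big)^{1/p}\preceq n^{-1/2}\Big(2^{j_0/2}+\sum_{j\ge0}2^{j/2}e^{-j}\Big)\preceq n^{-N/(2+2N)}\le n^{-\alpha}\le\tau^{2\alpha}.$$

### 4.4 Leading term $T_3$

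For fixed $a,c>0$ and all $U,V\ge0$,

$$\sum_{j\in\mathbb Z}\min\big(U2^{aj},V2^{-cj}\big)\le C_{a,c}\,U^{\frac c{a+c}}V^{\frac a{a+c}}. \tag{10}$$

Indeed, if $UV>0$, the two expressions in the minimum are equal at one real value of $j$. Their common value there is $U^{c/(a+c)}V^{a/(a+c)}$, and the minimum decays geometrically on both sides.

Let $h_j=\min(g_j,\tau2^{j/2})$. Then $h_j^p\le(\tau2^{j/2})^{p-\pi}g_j^\pi$, so (8) gives

$$\|h_j\|_p\preceq\min\big(\tau2^{j/2},\ \tau^{1-\pi/p}2^{-j\epsilon/p},\ 2^{-js'}\big). \tag{11}$$

- **If $\epsilon>0$,** apply (10) to the first two entries of (11), with $a=1/2$ and $c=\epsilon/p$:
$$\|T_3\|_p\le\sum_j\|h_j\|_p\preceq\tau^{\frac{2\epsilon+p-\pi}{2\epsilon+p}}=\tau^{\frac{2s}{1+2s}}=\tau^{2\alpha}.$$

- **If $\epsilon<0$,** apply (10) to the last two entries, with $a=-\epsilon/p$ and $c=s'$. Here $a+c=(1-\pi/p)(s+1/2-1/\pi)$, so
$$\|T_3\|_p\le\sum_j\|h_j\|_p\preceq\tau^{\frac{s'}{s+1/2-1/\pi}}=\tau^{2\alpha}.$$

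- **If $\epsilon=0$,** that is $p=\pi(1+2s)$, put $G=\max_{j_0\le j\le j_1}2^{js}g_j$. Apply (10) at each point $x$, with $a=1/2$ and $c=s$:
$$T_3(x)\le\sum_j\min\big(\tau2^{j/2},G(x)2^{-js}\big)\preceq\tau^{2\alpha}G(x)^{\pi/p}.$$
Since $G^\pi\le\sum_{j=j_0}^{j_1}(2^{js}g_j)^\pi$, inequality (8) yields
$$\|T_3\|_p^p\preceq\tau^{2\alpha p}\sum_{j=j_0}^{j_1}b_j^\pi\preceq\tau^{2\alpha p}(\log n)^{(1-\pi/r)_+}.$$
The last step is Hölder's inequality if $r>\pi$, and the inclusion $\ell^r\subset\ell^\pi$ otherwise.

Inserting the bounds on $T_1$, $T_2$ and $T_3$ in (9) proves Theorem 2. □
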